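\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\square$\smallbreak}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE\bf Global Fidelity Guarantees for Nonlinear Identification and\\ Reduced-Order Modelling from Paired Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation error is a non-convex function of the parameters of a nonlinear state-space model, and its standard convex upper bounds require an estimate of the state. We show that its global minimum can be approached from input-output experiments alone, provided that a larger model is accepted. Consider any system of bounded output power, driven by an i.i.d.\ input that is uniform on a cube or takes finitely many values. We compute a contracting model whose mean-square simulation error is within $\epsilon$ of that of the best contracting Lipschitz model with $n$ states. For fixed $n$ and input law, the cost of the method and the order and gain of the result are polynomial in $1/\epsilon$ and in the Lipschitz, overshoot and time constants. The experiments come in pairs that end with the same input segment. An ordinary random record cannot replace them in general, unless noisy parities can be learned in polynomial time. When the experiments cover the memory of the system, two semidefinite programs also give a mean-square stable state-affine model of order $k$ whose error is, up to $\epsilon$, at most $(k+1)/(k+1-r)$ times that of the best such model of order $r\le k$.
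\end{abstract}

\section{Introduction}

A model intended for simulation should be judged by its response to the input alone, without correction from measured outputs. This criterion, the simulation error, is shared by system identification and reduced-order modelling. For nonlinear state-space models it is usually minimized by local search, which may end at an inaccurate or unstable model \cite{Ljung10,Schoukens19}.

Tobenkin, Manchester and Megretski \cite{TMM} made the search convex. They constructed convex sets of stable nonlinear models, using contraction analysis \cite{Lohmiller98} among other tools, together with convex upper bounds on simulation error. Specialized solvers \cite{Umenberger} and neural model sets \cite{REN} followed. The bounds are built around a \emph{surrogate state} sequence which the user must supply, and in \cite{TMM} they are shown to be tight when some model reproduces both that sequence and the output exactly. The neural models need no states, but are trained by local search. This leaves a basic question. If the state is hidden and the system is not in the model class, can one efficiently find a stable model that simulates as well as the best one?

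Regression on a window of past inputs avoids states altogether, and is universal for systems with fading memory \cite{BoydChua}. However, $d$ basis functions per input sample and a window of length $L$ give $d^L$ regressors. The cost is thus exponential in the time constant of the system, even if the system has a single state. The same growth appears in finite-sample results for partially observed bilinear systems \cite{Sattar25}; see \cite{Sattar26} for a survey of that subject.

Learning theory offers polynomial-time methods for related discrete models when the inputs can be chosen. Those for weighted automata and branching programs \cite{Beimel00,GKM12} concern targets in or close to the model class. Guarantees for arbitrary targets are known for parities \cite{GL89,KM93}, and for matrix product states when copies of a quantum state are available \cite{Bakshi25,Cotler26}.

The order of the model is a separate concern. Standard $H_2$ reduction methods for linear and bilinear systems aim at first-order optimality conditions \cite{Gugercin08,Benner12,Fassbender26}. For finite chains with a different matrix at each site, it is shown in \cite{Cotler26} that rank $O(r/\epsilon)$ suffices to come efficiently within a factor $1+\epsilon$ of the best error at rank $r$. A time-invariant model must reuse the same matrices at every step, and must be stable.

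The main contribution of this paper is a positive answer to the question above, for i.i.d.\ inputs, designed experiments, and a returned model of larger order. The model is contracting for every admissible input, and its mean-square error is within $\epsilon$ of the infimum over \emph{all} contracting Lipschitz models with $n$ states and given constants (Theorem~\ref{thm:main}). Only a bound on output power is assumed of the system. For fixed $n$, and an input that is uniform on a fixed cube or has a fixed finite distribution, the cost is polynomial in $1/\epsilon$ and in those constants. The second contribution controls the order. If the experiments cover the memory of the system, we obtain a state-affine model of order $k$ whose error is, up to $\epsilon$, within a factor $(k+1)/(k+1-r)$ of the best of order $r$ (Theorem~\ref{thm:order}). This factor does not depend on the memory or on a stability margin. Finally, we show that the design of the experiments is essential, assuming that learning parities with noise is hard (Theorem~\ref{thm:passive}).

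The proofs draw on several known ideas. Section~\ref{sec:surrogate} combines the tensor-train sweep \cite{Oseledets11}, as used for arbitrary quantum states in \cite{Bakshi25,Cotler26}, with the paired queries of \cite{GL89,KM93}. Section~\ref{sec:contracting} uses finite abstractions of incrementally stable systems \cite{Pola08} and the contraction of Riccati recursions \cite{Bougerol93}. Section~\ref{sec:order} starts from a rank-constrained matrix inequality of a type familiar in linear model reduction \cite{Skelton98}. Its rounding step adapts the fixed-point approach to Hankel approximation \cite{TreilVolberg,Popescu03}, whose non-constructive character is discussed in \cite{Lacroce22}, and turns the fixed point needed here into a convex problem.

\section{Problem Setup \& Preliminaries}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|v|_Q^2=v'Qv$, and $\ge$, $>$ for the semidefinite order. The inner product and norm of square-integrable random variables are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. A superscript $+$ denotes the next time step.

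The input $u(t)$ is i.i.d.\ with a known law $\nu$ on a compact set $\mathcal U\subset\R^m$, and $u_j:=u(-j)$. The unknown system is described by the conditional law of its scalar output $\tilde y=\tilde y(0)$ given $u_1,u_2,\dots$. Our only assumption on it is
\begin{equation}\label{eq:power}
\E[\tilde y^2\mid u_1,u_2,\dots]\le1 .
\end{equation}
Let $F=\E[\tilde y\mid u_1,u_2,\dots]$, so that $|F|\le1$. The \emph{response} $y$ of a model is its steady-state output at time $0$, a function of $u_1,u_2,\dots$. We measure fidelity by
\[
J(y):=\|F-y\|^2 .
\]
The mean-square simulation error $\|\tilde y-y\|^2$ equals $J(y)$ plus the noise variance $\|\tilde y-F\|^2$, which no model can affect.

In an \emph{experiment of length $L$}, the system is in steady state under its random input, a chosen word of $L$ inputs is applied, and the next output is recorded. Given the words, different experiments are independent. The mean outcome, as a function of the word, is
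\[
f:=\E[F\mid u_1,\dots,u_L].
\]
The memory that the experiments miss is $\zeta_L:=\|F-f\|$. It tends to zero as $L\to\infty$, by martingale convergence.

\begin{definition}\label{def:class}
For $K\ge1$ and $0<\lambda<1$, the class $\cC(n,K,\lambda)$ of \emph{contracting models} consists of all systems
\[
x^+=a(x,u),\qquad y=g(x),
\]
where $a:\mathcal X\times\mathcal U\to\mathcal X$ for a compact subset $\mathcal X$ of the unit ball of $\R^n$, the maps $g$ and $a(x,\cdot)$ are $K$-Lipschitz, and any two solutions with the same input satisfy
\[
|x_1(t)-x_2(t)|\le K\lambda^t|x_1(0)-x_2(0)| .
\]
\end{definition}

No parametric form or particular contraction metric is imposed. After scaling, each model of \cite{TMM}, restricted to a compact invariant set, belongs to such a class. (Direct feedthrough is handled by delaying the output one step, which adds a state.) The response of a contracting model is well defined, and is $K^3\lambda^{j-1}$-Lipschitz in $u_j$. Its incremental gain is therefore at most $K^3/(1-\lambda)$. Also,
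\begin{equation}\label{eq:tail}
\|y-\E[y\mid u_1,\dots,u_L]\|\le 2K^2\lambda^L .
\end{equation}

Our models depend on the input through \emph{features} $\phi=(\phi_1,\dots,\phi_d)'$, orthonormal in $L^2(\nu)$, with $\phi_1=1$. We put $\psi=(\phi_2,\dots,\phi_d)'$. Let $\Lambda\ge1$ bound both $|\phi|$ and the Lipschitz constant of $\phi$ on $\mathcal U$. The features have \emph{resolution} $\omega$ if every 1-Lipschitz function is within $\omega$ of their span in $L^2(\nu)$. If $\mathcal U$ is finite, a full basis has $\omega=0$. If $\nu$ is uniform on $[0,1]^m$, take the products over coordinates of $1$ and $\sqrt2\cos(\pi j\,\cdot)$, $1\le j<D$. Then $d=D^m$, $\Lambda$ is polynomial in $d$, and Parseval's identity for the gradient gives $\omega=1/(\pi D)$.

\begin{definition}
A \emph{state-affine model} \cite{Sontag79} is a system
\begin{equation}\label{eq:sa}
x^+=A(u)x+B\psi(u),\qquad y=c+Cx,\qquad A(u)=\sum_{i=1}^d\phi_i(u)A_i .
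\end{equation}
It is \emph{mean-square stable} if $\cA(X):=\sum_iA_iXA_i'$ has spectral radius less than one. The set of responses of such stable models of order at most $k$ is denoted $\cS_k$.
\end{definition}

Linear, Hammerstein, bilinear and switched linear models have this form for suitable features. With $\Phi_j=A(u_1)\cdots A(u_j)$ we have $\E\,\Phi_jX\Phi_j'=\cA^j(X)$, so mean-square stability means $\E|\Phi_j|^2\to0$. The steady state is then
\begin{equation}\label{eq:series}
x=\sum_{j\ge1}\Phi_{j-1}B\psi(u_j).
\end{equation}
It has mean zero, and its covariance solves $P=\cA(P)+BB'$.

The $j$th term of \eqref{eq:series} lies in the space $\mathcal H_j$ of functions of $u_1,\dots,u_j$ having zero mean in $u_j$. These spaces and the constants $\mathcal H_0$ decompose $L^2$ orthogonally. For $0<\rho<1$, let $\cD_\rho$ multiply $\mathcal H_j$ by $\rho^{2j}$. This operator does not increase norms. It preserves $\cS_k$, since it replaces $(A_i,B)$ by $\rho^2(A_i,B)$. For a function $h$ of $u_1,\dots,u_L$,
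\begin{equation}\label{eq:discount}
\|h-\cD_\rho h\|\le 2L(1-\rho)\|h\| .
\end{equation}

There are three difficulties, treated in the next three sections:
\begin{enumerate}
\item finding useful states without estimating $d^L$ coefficients;
\item competing with nonlinear models while ensuring stability for every input;
\item removing superfluous states at a controlled cost in fidelity.
\end{enumerate}

Running times count real arithmetic operations, with sampling from $\nu$, evaluation of $\phi$ and symmetric eigendecomposition as primitives. Our semidefinite programs have rational data, and for them we use the ellipsoid method \cite{GLS} in the following form. Suppose a set defined by rational linear matrix inequalities (LMIs) lies within distance $R_1$ of the origin and contains a ball of radius $R_0$. Then a feasible point minimizing a linear function to accuracy $\epsilon$ can be found in time polynomial in the data length and in the binary lengths of $R_1$, $R_0$ and $\epsilon$.

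\section{Surrogate States from Paired Experiments}\label{sec:surrogate}

Fix integers $L,q,M$. Write a word in chronological order as $(v_1,\dots,v_L)$, so that $v_t=u_{L+1-t}$. For each $t=1,\dots,L$, draw $M$ independent triples $(p,\bar p,s)$ with law $\nu^t\times\nu^t\times\nu^{L-t}$, and run the two words $ps$ and $\bar ps$. Each pair thus has two independent histories followed by a common input segment. In a final batch, run $M$ independent words with law $\nu^L$. All these words can be drawn before any output is seen.

We construct vectors $z_t(v_1,\dots,v_t)$ of at most $q$ orthonormal functions, starting from $z_0=1$. Given $z_{t-1}$, let
\[
w_t=z_{t-1}\otimes\phi(v_t).
\]
Let $\hat G_t$ be the symmetric part of the average, over batch $t$, of
\[
\tilde y_{ps}\,\tilde y_{\bar ps}\;w_t(p)\,w_t(\bar p)' .
\]
Let the columns of $U_t$ be orthonormal eigenvectors for the $q$ largest eigenvalues of $\hat G_t$, or for all of them if there are fewer than $q$. Set $z_t=U_t'w_t$.

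Finally, let $\hat C$ be the average of $\tilde y z_L'$ over the last batch, projected onto the unit ball. We define
\[
h=\hat Cz_L,\qquad \bar h=\E[fz_L']\,z_L .
\]
Thus $\bar h$ is the orthogonal projection of $F$ onto the span of the components of $z_L$, and $h$ is its estimate. Both have norm at most one, and for every $y\in L^2$,
\begin{equation}\label{eq:pyth}
J(y)=J(\bar h)+\|\bar h-y\|^2-2\ip{F-\bar h}{y}.
\end{equation}
The function $h$ is the response of the time-invariant cascade
\begin{equation}\label{eq:cascade}
z_t^+=U_t'\big(z_{t-1}\otimes\phi(u)\big),\qquad t=1,\dots,L.
\end{equation}
This cascade forgets its initial state in $L$ steps. Subtracting the mean of its state puts it in the form \eqref{eq:sa}, so $h\in\cS_{qL}$.

The residual $f-\bar h$ may be large. The next theorem says that no state-affine model of low order can explain a significant part of it.

\begin{thm}\label{thm:sketch}
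Assume \eqref{eq:power}. Let $k\ge1$, $\eta,\vartheta\in(0,1)$, and
\[
q\ge 3(k+1)L/\eta^2,\qquad M\ge(L+1)d^2q^4/\vartheta .
\]
Then, with probability at least $1-\vartheta$, we have $\|h-\bar h\|\le\eta$ and
\begin{equation}\label{eq:sketch}
|\ip{f-\bar h}{y}|\le\eta\|y\|\qquad\text{for all }y\in\cS_k .
\end{equation}
\end{thm}

\begin{pf}
Condition on the batches before $t$, which determine $w_t$. The mean of $\hat G_t$ is
\[
G_t=\E_s[\gamma(s)\gamma(s)'],\qquad \gamma(s)=\E_p[w_t(p)f(ps)] .
\]
We have $G_t\ge0$, and $\tr G_t\le\|f\|^2\le1$ by Bessel's inequality. By \eqref{eq:power} and independence, each sample has mean squared Frobenius norm at most $(\E|w_t|^2)^2\le(qd)^2$. Chebyshev's inequality shows that $|\hat G_t-G_t|\le1/q$, except with probability $d^2q^4/M$. Similarly, $\|h-\bar h\|\le\eta$ except with probability $q/(M\eta^2)\le q^2/M$. All $L+1$ estimates therefore hold with probability at least $1-\vartheta$, and we assume that they do.

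The $(q+1)$st eigenvalue of $G_t$, if there is one, is at most $1/q$. That of $\hat G_t$ is then at most $2/q$, and so
\begin{equation}\label{eq:discard}
|(I-U_tU_t')G_t(I-U_tU_t')|\le 3/q .
\end{equation}
On $L^2(\nu^L)$, let $\Pi_t$ and $\tilde\Pi_t$ project the dependence on the first $t$ variables onto the spans of $z_t$ and $w_t$, respectively. These projectors are nested:
\[
I=\Pi_0\ge\tilde\Pi_1\ge\Pi_1\ge\dots\ge\tilde\Pi_L\ge\Pi_L,\qquad \Pi_Lf=\bar h.
\]
Hence $\Delta_t=\tilde\Pi_t-\Pi_t$ are mutually orthogonal projectors. Regard
\[
(\Delta_tf)(ps)=w_t(p)'(I-U_tU_t')\gamma(s)
\]
as the kernel of an operator from functions of $s$ to functions of $p$. By \eqref{eq:discard}, its operator norm is at most $\sqrt{3/q}$.

Now let $y\in\cS_k$ and $y_L=\E[y\mid u_1,\dots,u_L]$. By \eqref{eq:series}, $y_L$ is the output after $L$ steps from the zero state. In each variable it lies in the span of $\phi$, so $(\Pi_{t-1}-\tilde\Pi_t)y_L=0$. Moreover, $y_L(ps)$ is an affine function of the state reached after $p$. As a kernel it therefore has rank at most $k+1$. So does $\Delta_ty_L$, because $\Delta_t$ acts on $p$ only. The nuclear norm of $\Delta_ty_L$ is thus at most $\sqrt{k+1}\,\|\Delta_ty_L\|$, and
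\[
|\ip{f-\bar h}{y}|=\Big|\sum_{t=1}^L\ip{\Delta_tf}{\Delta_ty_L}\Big|
\le\sqrt{\frac{3(k+1)}q}\sum_{t=1}^L\|\Delta_ty_L\|
\le\sqrt{\frac{3(k+1)L}q}\,\|y\| .
\]
This is \eqref{eq:sketch}.
\end{pf}

\begin{remark}
For inputs in $\mathcal U$, the cascade \eqref{eq:cascade} is quadratically stable in the sense of \cite{TMM}: weight the squared increment of $z_t$ by $m_t$, where $m_L=2$ and $m_{t-1}=\Lambda^2m_t+1$. These weights grow exponentially with $L$, so they give no useful bound on the gain. The next section obtains polynomial constants.
\end{remark}

\section{Contracting Models and Global Simulation Error}\label{sec:contracting}

\subsection{From Contracting Models to State-Affine Models}

The following construction is needed only in the analysis. The algorithm never carries it out.

\begin{lem}\label{lem:lift}
Let $0<\eta<1$ and $\omega\le\eta(1-\lambda)/(2K^3)$. Every response $y$ of a model in $\cC(n,K,\lambda)$ is within distance $\eta$ of an element of $\cS_r$, where
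\[
r=\Big\lfloor\Big(\frac{18K^2}{(1-\lambda)\eta}\Big)^n\Big\rfloor .
\]
\end{lem}

\begin{pf}
Put $\delta=\eta(1-\lambda)/(6K^2)$. By a volume argument, $\mathcal X$ contains a $\delta$-net with at most $(3/\delta)^n$ points, hence at most $r$. Consider a Markov chain on the net, driven by $u$. With probability $1-\delta$ it moves from $z$ to the net point nearest to $a(z,u)$, with ties broken in a fixed order. Otherwise it moves to the first net point. Its distribution given the input obeys
\[
\pi^+=A^0(u)\pi+\delta e_1,
\]
where $A^0(u)$ is $1-\delta$ times a matrix whose columns are coordinate vectors.

Each step of the chain deviates from $a(z,u)$ by at most $3\delta$ in expectation. Compare the exact solutions started from consecutive points of the chain, and sum their differences. In steady state, for every input, the expected distance between the chain and $x$ is at most $3\delta K/(1-\lambda)$. Hence $y^0=\sum_z\pi_zg(z)$ satisfies $|y^0-y|\le\eta/2$.

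The centered state $\pi-\E\pi$ has transition matrix $A^0(u)$ and zero-mean forcing $b^0(u)=(A^0(u)-\E A^0)\E\pi$. Replace the entries of $A^0$ and $b^0$ by their projections onto the span of $\phi$. This gives a model \eqref{eq:sa} of order at most $r$. Let $\Pi$ be the orthogonal projector that applies this projection in every variable $u_j$. The new product $\Phi_j$ is the image under $\Pi$ of $A^0(u_1)\cdots A^0(u_j)$, whose Frobenius norm is at most $\sqrt r(1-\delta)^j$. The new model is therefore mean-square stable. Applying $\Pi$ term by term to the series for $y^0$ shows that its response is $\Pi y^0$. Finally,
\[
\|y-\Pi y^0\|\le\|y-\Pi y\|+\|y-y^0\|\le\sum_{j\ge1}\omega K^3\lambda^{j-1}+\frac\eta2\le\eta .
\]
\end{pf}

\subsection{From Mean-Square Stability to Contraction}

A mean-square stable model can diverge on atypical inputs. We prevent this by running the Kalman predictor for a fictitious, very noisy measurement of the state which always reads zero. The correction is small on typical inputs, and becomes strong when the model begins to amplify perturbations.

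\begin{lem}\label{lem:damp}
Given a model of $y\in\cS_k$ with $\|y\|\le2$, and $\rho\in[1/2,1)$, $\eta\in(0,1)$, one can compute in polynomial time a model in $\cC(k(k+3)/2,K',\lambda')$ whose response $\hat y$ satisfies
\[
J(\hat y)\le J(\cD_\rho y)+\eta .
\]
Here $K'$ and $1/(1-\lambda')$ are bounded by a polynomial in $k$, $\Lambda$, $1/(1-\rho)$ and $1/\eta$.
\end{lem}

\begin{pf}
The range of $P$ contains that of $B$ and is invariant under each $A_i$. Restrict the model to this range and choose coordinates in which $P=I$. Then $\cA(I)+BB'=I$ and $|C|\le2$. Consequently $A(u)$ and $B\psi(u)$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. For $0<\sigma\le1$, consider the model with state $(x,Q)$, $Q=Q'$, given by
\begin{align*}
Q^+&=\rho^2A(u)Q(I+Q)^{-1}A(u)'+\sigma I,\\
x^+&=\rho^2\big(A(u)(I+Q)^{-1}x+B\psi(u)\big),\\
\hat y&=\sat(c+Cx),
\end{align*}
where $\sat$ clips to $[-1,1]$. Its state set is
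\[
\sigma I\le Q\le\bar qI,\quad |x|_{Q^{-1}}\le\bar x,\qquad\text{where }\ \bar q=\Lambda^2+1,\quad \bar x=\frac{\Lambda}{(1-\rho)\sqrt\sigma}.
\]

We first verify contraction. The bounds on $Q$ are preserved because $0\le Q(I+Q)^{-1}\le I$. Put $\bar A=\rho A(u)(I+Q)^{-1}$ and $\mu=(1-\sigma/\bar q)^{1/2}$. Then
\[
\bar AQ\bar A'\le Q^+-\sigma I\le\mu^2Q^+ ,
\]
so $|\bar Av|_{(Q^+)^{-1}}\le\mu|v|_{Q^{-1}}$ for all $v$. Since $x^+=\rho\bar Ax+\rho^2B\psi(u)$, the bound on $x$ is preserved as well. Furthermore, any product of $t$ consecutive matrices $\bar A$ has norm at most $(\bar q/\sigma)^{1/2}\mu^t$.

For two solutions with the same input, the resolvent identity gives $|\bar A_1-\bar A_2|\le\Lambda|Q_1-Q_2|$ and
\begin{align*}
(Q_1-Q_2)^+&=\bar A_1(Q_1-Q_2)\bar A_2',\\
(x_1-x_2)^+&=\rho\bar A_1(x_1-x_2)+\rho(\bar A_1-\bar A_2)x_2 .
\end{align*}
After $t$ steps, $|Q_1-Q_2|$ is at most $(\bar q/\sigma)\mu^{2t}$ times its initial value. Insert this in the second equation, use $|x_2|\le\sqrt{\bar q}\,\bar x$, and sum the geometric series. The difference of the states decays at rate $\mu$, with an overshoot polynomial in $k,\Lambda,1/\sigma$ and $1/(1-\rho)$. The radius of the state set and the required Lipschitz constants obey bounds of the same kind. Scaling the state gives a model as in Definition~\ref{def:class}, with $\lambda'=\mu$.

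We next bound the error in steady state. From $\E Q\le\rho^2\cA(\E Q)+\sigma I$ and $\cA(I)\le I$ we obtain $\E|Q|\le\tr\E Q\le k\sigma/(1-\rho)$. Let $x^0$ be the state of the model $\rho^2(A_i,B)$, whose response is $\cD_\rho y$. The difference $e=x^0-x$ obeys
\[
e^+=\rho^2A(u)\big(e+Q(I+Q)^{-1}x\big),
\]
and $|Q(I+Q)^{-1}x|\le|Q^{3/2}(I+Q)^{-1}|\,\bar x\le|Q|\,\bar x$. The product $\Phi_j$ is independent of the states at time $-j$, and $\E|\Phi_j|\le(\tr\cA^j(I))^{1/2}\le\sqrt k$. Unrolling the recursion yields
\[
\E|e|\le\sum_{j\ge1}\rho^{2j}\sqrt k\;\bar x\,\E|Q|\le\frac{k^{3/2}\Lambda\sqrt\sigma}{(1-\rho)^3}.
\]
Since $|F|\le1$, clipping does not increase $J$, and $s\mapsto(F-\sat s)^2$ is 4-Lipschitz. Thus $J(\hat y)\le J(\cD_\rho y)+8\E|e|$. The choice $\sqrt\sigma=\eta(1-\rho)^3/(8k^{3/2}\Lambda)$ completes the proof.
\end{pf}

\subsection{Comparison with the Best Nonlinear Model}

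The main result follows by combining the two lemmas with Theorem~\ref{thm:sketch}.

\begin{thm}\label{thm:main}
Let $n\ge1$, $K\ge1$ and $\lambda,\epsilon,\vartheta\in(0,1)$. Put
\[
H=\frac{2K^3}{(1-\lambda)\epsilon},
\]
and suppose the features have resolution $\omega\le1/(17H)$. There is an algorithm, using only the experiments of Section~\ref{sec:surrogate}, which returns a model in $\cC(n',K',\lambda')$ with the following property. For every system satisfying \eqref{eq:power}, with probability at least $1-\vartheta$,
\begin{equation}\label{eq:main}
J(\hat y)\le\inf_{y\in\cC(n,K,\lambda)}J(y)+\epsilon .
\end{equation}
The number and length of the experiments, the running time, and $n'$, $K'$, $1/(1-\lambda')$ are bounded by a universal polynomial in $H^n$, $d$, $\Lambda$ and $1/\vartheta$. For inputs uniform on $[0,1]^m$ and fixed $\vartheta$, cosine features make all of them $H^{O(n+m)}$.
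\end{thm}

\begin{pf}
Set $\eta=\epsilon/17$ and $L=\lceil\ln(2K^2/\eta)/(1-\lambda)\rceil$, and take $r$ from Lemma~\ref{lem:lift}. Compute $h$ as in Theorem~\ref{thm:sketch} with $k=r$. Apply Lemma~\ref{lem:damp} to $h\in\cS_{qL}$, with $1-\rho=\eta/(4L)$. Since $H\ge2$, $L=O(H)$ and $r\le(153H)^n$, the bounds on cost and size follow.

Suppose the conclusions of Theorem~\ref{thm:sketch} hold, and let $y$ be the response of a model in $\cC(n,K,\lambda)$. Clipping its output map keeps it in the class and does not increase $J$, so we may assume $\|y\|\le1$. Choose $\bar y\in\cS_r$ with $\|y-\bar y\|\le\eta$, and write
\[
\ip{F-\bar h}{y}=\ip{F-f}{y}+\ip{f-\bar h}{y-\bar y}+\ip{f-\bar h}{\bar y}.
\]
Both $F-f$ and $f-\bar h$ have norm at most one. The first term is at most $\eta$ by \eqref{eq:tail}, because $F-f$ is orthogonal to functions of $u_1,\dots,u_L$. The second is at most $\eta$. The third is at most $2\eta$ by \eqref{eq:sketch}. Hence \eqref{eq:pyth} gives $J(\bar h)\le J(y)+8\eta$.

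By \eqref{eq:discount}, $\|\cD_\rho h-\bar h\|\le2\eta$. As $J(\bar h)\le1$, this implies $J(\cD_\rho h)\le J(\bar h)+8\eta$. Lemma~\ref{lem:damp} adds at most $\eta$, for a total of $17\eta=\epsilon$.
\end{pf}

\begin{remark}
The system itself need not be contracting, finite-dimensional or close to the model class, and its memory $\zeta_L$ does not enter \eqref{eq:main}. No observability assumption is made on the competing models.
\end{remark}

\section{Convex Parameterization of Reduced-Order Models}\label{sec:order}

The order in Theorem~\ref{thm:main} is chosen for the worst case. We now reduce the model \eqref{eq:cascade} to a prescribed order. In the first two subsections, $(A_i,B,C,c)$ is any mean-square stable model of order $N$, with state $x$, state covariance $P$ and response $h$. For $\delta\ge0$ define
\[
P_\delta=P+\delta\bar P,\qquad \bar P=\sum_{j\ge0}\cA^j(I)\ge I,
\]
so that $P_\delta=\cA(P_\delta)+BB'+\delta I$. For integers $k\ge r\ge1$ put
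\[
\kappa=\frac{k+1}{k+1-r}.
\]

\subsection{A Convex Lower Bound for Simulation Error}

\begin{lem}\label{lem:param}
(a) For every $y\in\cS_r$ there is a matrix $X$ of rank at most $r$ such that
\[
0\le X\le P,\qquad X\le\cA(X)+BB',\qquad C(P-X)C'\le\|h-y\|^2 .
\]
(b) Suppose $R\in\R^{N\times k}$ satisfies $RR'<W:=\cA(RR')+BB'+\delta I$. Then the model
\[
\hat A_i=R'W^{-1}A_iR,\qquad \hat B=R'W^{-1}B,\qquad \hat y=c+CR\hat x
\]
is mean-square stable, and $\|h-\hat y\|^2\le C(P_\delta-RR')C'$.
\end{lem}

\begin{pf}
(a) Let $\hat x$ be the state of a model of $y$. Let $x^\circ(t)$ be the componentwise orthogonal projection of $x(t)$ onto the span of the components of $\hat x(t)$, and let $X$ be its covariance. Then $0\le X\le P$, the rank of $X$ is at most $r$, and $\|h-y\|^2\ge\|C(x-x^\circ)\|^2=C(P-X)C'$.

The components of $\hat x^+$ lie in the span of the functions $\phi_i(u)\hat x_j$ and $\psi_i(u)$. The projection of $x^+$ onto this larger span is $A(u)x^\circ+B\psi(u)$, whose covariance is $\cA(X)+BB'$. By stationarity, $X\le\cA(X)+BB'$.

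(b) Let $\hat B_0=\sqrt\delta R'W^{-1}$. Then
\begin{equation}\label{eq:row}
\sum_i\hat A_i\hat A_i'+\hat B\hat B'+\hat B_0\hat B_0'=R'W^{-1}R<I,
\end{equation}
which proves stability. Feed one independent white noise of identity covariance into both models, through $\sqrt\delta I$ and $\hat B_0$ respectively. This adds an orthogonal term to the output error, so it cannot decrease the norm of that error.

With this noise the state covariances are $P_\delta$ and, by \eqref{eq:row}, some $\hat P\le I$. The cross-covariance solves
\[
Y=\sum_iA_iY\hat A_i'+B\hat B'+\sqrt\delta\hat B_0' .
\]
The solution is unique, because $\E\,\Phi_jY\hat\Phi_j'\to0$ for every $Y$ by the Cauchy--Schwarz inequality. Substitution shows that $Y=R$. Hence $x-R\hat x$ has covariance $P_\delta-2RR'+R\hat PR'\le P_\delta-RR'$.
\end{pf}

In part (a) the eigenvalues of $P_\delta^{-1}X$ lie in $[0,1]$, so the rank bound implies a trace bound. This leads to the first semidefinite program.

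\begin{prob}\label{prob:one}
Given $r$ and $\delta>0$, minimize $C(P_\delta-X)C'$ subject to
\[
0\le X\le\cA(X)+BB'+\delta I,\qquad \tr(P_\delta^{-1}X)\le r .
\]
\end{prob}

Its value is at most $\inf_{y\in\cS_r}\|h-y\|^2+\delta C\bar PC'$. For a feasible $X$, define
\begin{equation}\label{eq:S}
S=P_\delta-\kappa(P_\delta-X)=\kappa\Big(X-\frac r{k+1}P_\delta\Big).
\end{equation}
The equation for $P_\delta$ gives $S\le\cA(S)+BB'+\delta I$. By the trace constraint, at most $k$ eigenvalues of $P_\delta^{-1}X$ exceed $r/(k+1)$. Thus $S$ has at most $k$ positive eigenvalues.

To apply Lemma~\ref{lem:param}(b), we need a positive semidefinite matrix of rank $k$ that dominates $S$ and still satisfies the dynamic inequality. Simply deleting the negative eigenvalues of $S$ need not preserve that inequality.

\subsection{A Convex Set of Low-Rank Solutions}

We impose the dynamic inequality on a larger, implicit set of transitions. Write vectors of $\R^{k+N}$ as $\xi=(\alpha,\beta)$, with $\alpha\in\R^k$, and let $Z_0=\operatorname{diag}(I_k,-I_N)$. Given a matrix $T$ with $\tau:=|T|<1$, let $\mathcal R$ be the subspace of tuples $(\xi,\xi_1,\dots,\xi_d,w)$ satisfying
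\begin{equation}\label{eq:rel}
(\alpha,\beta_1,\dots,\beta_d)=T\chi,\qquad \chi:=(\beta,\alpha_1,\dots,\alpha_d,w).
\end{equation}

\begin{prob}\label{prob:two}
Given $\sigma\ge0$, find a symmetric $Z$ with $Z\ge0$, $Z\ge Z_0$, and
\begin{equation}\label{eq:diss}
\xi'Z\xi\le\sum_i\xi_i'Z\xi_i+|w|^2+\sigma|\chi|^2\qquad\text{on }\mathcal R .
\end{equation}
\end{prob}

Since $\chi$ parameterizes $\mathcal R$, all these constraints are LMIs. Nevertheless, they force $Z$ to have low rank.

\begin{thm}\label{thm:rank}
For $\sigma=0$, Problem~\ref{prob:two} has a solution $Z_\star$ with $|Z_\star|\le2/(1-\tau^2)$. For any $\sigma\ge0$, the $(k+1)$st largest eigenvalue of every solution is at most $2\sigma/(1-\tau^2)^2$. In particular, every solution for $\sigma=0$ has rank at most $k$.
\end{thm}

\begin{pf}
For $\Gamma\in\R^{k\times N}$ with $|\Gamma|\le1$, set $w=0$ and $\alpha_i=\Gamma\beta_i$ in \eqref{eq:rel}. As $\tau<1$, the resulting equations determine $\beta_1,\dots,\beta_d$ uniquely from $\beta$. They give $\alpha=\Psi(\Gamma)\beta$ for a continuous matrix function $\Psi$. Moreover,
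\begin{equation}\label{eq:loop}
|\alpha|^2+\sum_i|\beta_i|^2\le\tau^2\Big(|\beta|^2+\sum_i|\Gamma\beta_i|^2\Big),
\end{equation}
so $|\Psi(\Gamma)|\le\tau$. By Brouwer's theorem there is a fixed point $\Gamma=\Psi(\Gamma)$, and $|\Gamma|\le\tau$.

Let $\mathcal N=\{(\Gamma\beta,\beta):\beta\in\R^N\}$, a subspace of codimension $k$. On $\mathcal N$, the form $V(\xi)=-\xi'Z_0\xi$ satisfies $(1-\tau^2)|\beta|^2\le V(\xi)\le|\xi|^2$. By the fixed-point property and \eqref{eq:loop}, each $\xi\in\mathcal N$ extends to a tuple with
\begin{equation}\label{eq:extend}
(\xi,\xi_1,\dots,\xi_d,0)\in\mathcal R,\qquad \xi_i\in\mathcal N,\qquad \sum_iV(\xi_i)\le\tau^2V(\xi).
\end{equation}
Define $Z_\star$ by
\[
\xi'Z_\star\xi=\max_{\bar\xi\in\mathcal N}\,(\xi+\bar\xi)'Z_0(\xi+\bar\xi)=|\alpha-\Gamma\beta|^2_{(I-\Gamma\Gamma')^{-1}} .
\]
Then $Z_\star\ge0$, $Z_\star\ge Z_0$, and the norm bound holds.

Because $|T|\le1$, the matrix $Z_0$ satisfies \eqref{eq:diss} with $\sigma=0$. Add to any tuple in $\mathcal R$ the extension \eqref{eq:extend} of $\bar\xi\in\mathcal N$. This gives
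\[
(\xi+\bar\xi)'Z_0(\xi+\bar\xi)\le\sum_i(\xi_i+\bar\xi_i)'Z_0(\xi_i+\bar\xi_i)+|w|^2\le\sum_i\xi_i'Z_\star\xi_i+|w|^2 .
\]
Maximizing over $\bar\xi$ shows that $Z_\star$ is a solution.

Now let $Z$ be any solution, and let $\mu\ge0$ be the maximum of $\xi'Z\xi/V(\xi)$ on $\mathcal N\setminus\{0\}$. The tuple \eqref{eq:extend} has $|\chi|^2\le2V(\xi)/(1-\tau^2)$. Hence \eqref{eq:diss} implies $\mu\le\tau^2\mu+2\sigma/(1-\tau^2)$. It follows that $\xi'Z\xi\le2\sigma(1-\tau^2)^{-2}|\xi|^2$ on $\mathcal N$, and the min-max principle gives the eigenvalue bound.
\end{pf}

The fixed point is used only in this proof. The algorithm solves the two semidefinite programs.

\begin{thm}\label{thm:reduce}
Let $h$ be the response of a given mean-square stable state-affine model with rational coefficients. For $k\ge r\ge1$ and $0<\epsilon<1$, a model of some $\hat y\in\cS_k$ with
\[
\|h-\hat y\|^2\le\kappa\inf_{y\in\cS_r}\|h-y\|^2+\epsilon
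\]
can be computed in time polynomial in the data length, $k$ and $\log(1/\epsilon)$.
\end{thm}

\begin{pf}
Let $\gamma=C\bar PC'$. Choose $\delta\le\epsilon/(\kappa(4\gamma+1))$, positive and of polynomial length, with $\sqrt{2\delta}$ rational. The feasible set of Problem~\ref{prob:one} lies in $\{0\le X\le P_\delta\}$ and contains $\{0\le X\le(\delta/N)I\}$. We can therefore find a feasible $X$ that is optimal to within $\delta$. Form $S$ by \eqref{eq:S}.

Since $S$ has at most $k$ positive eigenvalues, we can compute rational matrices $G_1\in\R^{N\times k}$ and $G_2\in\R^{N\times N}$ such that $\tilde S=G_1G_1'-G_2G_2'$ satisfies $|\tilde S-S|\le\delta/(2+2|\cA(I)|)$. With $\bar B=[B,\sqrt{2\delta}I]$ we then have $\tilde S<\cA(\tilde S)+\bar B\bar B'$. Equivalently, $W_1W_1'<W_2W_2'$, where
\[
W_1=[G_1,\,A_1G_2,\dots,A_dG_2],\qquad W_2=[G_2,\,A_1G_1,\dots,A_dG_1,\,\bar B].
\]
Thus $T=W_1'(W_2W_2')^{-1}W_2$ satisfies $TW_2'=W_1'$ and $\tau=|T|<1$. This matrix is rational of polynomial length, and $1-\tau^2\ge\det(I-TT')>0$. So $\log(1/(1-\tau^2))$ is polynomially bounded.

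For $0<\sigma\le1$, every $Z$ with $0\le Z-Z_\star\le(\sigma/2)I$ solves Problem~\ref{prob:two}, because $|\xi|^2\le2|\chi|^2$ on $\mathcal R$. After adding the constraint $Z\le(3/\det(I-TT'))I$, the ellipsoid method finds a solution $Z$ in time polynomial in the data length and $\log(1/\sigma)$.

Put $G=[G_1,G_2]$ and $Y=GZG'$. Then $Y\ge0$ and $Y\ge GZ_0G'=\tilde S$. For every $v\in\R^N$, the tuple $\xi=G'v$, $\xi_i=G'A_i'v$, $w=\bar B'v$ belongs to $\mathcal R$, with $\chi=W_2'v$. Hence
\[
Y\le\cA(Y)+BB'+2\delta I+\sigma W_2W_2' .
\]
By Theorem~\ref{thm:rank}, $Y$ is within $2\sigma|G|^2/(1-\tau^2)^2$ of a positive semidefinite matrix of rank at most $k$. A sufficiently small $\sigma$ of polynomial length therefore yields a rational $R\in\R^{N\times k}$ with
\[
S-\delta I\le RR'<\cA(RR')+BB'+3\delta I .
\]
Lemma~\ref{lem:param}(b), with $3\delta$ in place of $\delta$, gives a model with
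\[
\|h-\hat y\|^2\le C(P_{3\delta}-S+\delta I)C'\le\kappa\,C(P_\delta-X)C'+3\delta\gamma .
\]
Finally, $C(P_\delta-X)C'\le\inf_{y\in\cS_r}\|h-y\|^2+\delta\gamma+\delta$, and the result follows from the choice of $\delta$.
\end{pf}

\subsection{Reduced-Order Models of an Unknown System}

\begin{thm}\label{thm:order}
Let $k\ge r\ge1$, $L\ge1$ and $\epsilon,\vartheta\in(0,1)$. For every system satisfying \eqref{eq:power}, experiments of length $L$ yield a mean-square stable state-affine model of order at most $k$ such that, with probability at least $1-\vartheta$,
\begin{equation}\label{eq:order}
J(\hat y)\le\frac{k+1}{k+1-r}\Big(\inf_{y\in\cS_r}J(y)+6\zeta_L+\epsilon\Big).
\end{equation}
The number of experiments and the running time are polynomial in $k,L,d,1/\epsilon$ and $1/\vartheta$. The same bound is achieved by a model in $\cC(k(k+3)/2,K',\lambda')$, with $K'$ and $1/(1-\lambda')$ polynomial in $k,L,\Lambda$ and $1/\epsilon$.
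\end{thm}

\begin{pf}
Apply Theorem~\ref{thm:sketch} with $\eta\le1/2$, and suppose its conclusions hold. Round $U_t$ and $\hat C$ to rational matrices so that $\|h-\bar h\|\le2\eta$. Polynomially many bits suffice, since these $L+1$ factors have norm at most one. Now $\|h\|\le2$.

Apply Theorem~\ref{thm:reduce} with accuracy $\eta$. Let $y_1$ be the scalar multiple of the resulting response that is closest to $h$, so $\|y_1\|\le2$. Set $\hat y=\cD_\rho y_1\in\cS_k$, with $1-\rho=\eta/(4L)$. By \eqref{eq:discount}, $\|h-\hat y\|\le\|h-y_1\|+\eta$.

In the infimum in \eqref{eq:order} we may assume $\|y\|\le1$, by replacing $y$ with its scalar multiple closest to $F$. For such $y\in\cS_r$ we obtain
\[
\|\bar h-\hat y\|^2\le\kappa\big(\|\bar h-y\|^2+O(\eta)\big),
\]
with an absolute implied constant. By \eqref{eq:pyth} and \eqref{eq:sketch}, every $\bar y\in\cS_k$ satisfies
\[
\big|J(\bar y)-J(\bar h)-\|\bar h-\bar y\|^2\big|\le2(\eta+\zeta_L)\|\bar y\| .
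\]
Using this for $\bar y=\hat y$ and $\bar y=y$ gives
\[
J(\hat y)-J(\bar h)\le\kappa\big(J(y)-J(\bar h)+6\zeta_L+O(\eta)\big).
\]
As $\kappa\ge1$, the terms $J(\bar h)$ may be dropped. Taking $\eta$ to be a small absolute multiple of $\epsilon$ proves \eqref{eq:order}. The contracting model comes from Lemma~\ref{lem:damp} applied to $y_1$, at a further cost of $\eta$.
\end{pf}

\begin{remark}
The factor in \eqref{eq:order} is $r+1$ when $k=r$, is $2$ when $k=2r-1$, and is at most $1+\epsilon$ when $k\ge r(1+1/\epsilon)$. The competitors include every mean-square stable Carleman or Koopman lifting of the form \eqref{eq:sa} with $r$ observables, however those observables were chosen. For this class the cost is polynomial in the order $r$ as well.
\end{remark}

\section{Examples and Discussion}

The following examples show which restrictions in the results are needed.

\subsection{Identification from an Ordinary Random Record}

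In \emph{learning parities with noise} one must recover a set $\mathcal I\subset\{1,\dots,\ell\}$ from independent samples. Each sample consists of a uniform $v\in\{-1,1\}^\ell$ and the label $\prod_{j\in\mathcal I}v_j$, whose sign is reversed with probability $1/4$. No polynomial-time algorithm is known; that of \cite{BKW03} takes time $2^{O(\ell/\log\ell)}$. We encode the problem in a small automaton, following an idea of \cite{Kearns94}.

\begin{thm}\label{thm:passive}
Suppose that, for $n=1$ and three-valued inputs, some algorithm achieves \eqref{eq:main} with probability $2/3$ from a stationary record under the i.i.d.\ input. Suppose it runs in time polynomial in $H$ and $\Lambda$, and that its model's response can be evaluated to accuracy $1/4$ in such time. Then parities with noise can be learned in randomized polynomial time. This holds even if the system is promised to be a model in $\cC(1,K,\lambda)$ with bounded output noise.
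\end{thm}

\begin{pf}
Let $\ell\ge2$. The input equals $0$ with probability $1/\ell$, and is otherwise uniform on $\{-1,1\}$. Thus $d=3$, $\omega=0$ and $\Lambda=O(\sqrt\ell)$. The states are pairs $(j,s)$ with $0\le j\le\ell$ and $s=\pm1$, together with an idle state. Input $0$ sends every state to $(0,1)$. For $j<\ell$, a nonzero input $u$ sends $(j,s)$ to $(j+1,su)$ if $j+1\in\mathcal I$, and to $(j+1,s)$ otherwise. It sends the remaining states to the idle state.

In state $(\ell,s)$ the measured output is $s$ with probability $3/4$, and $-s$ otherwise. In all other states it is zero. Two solutions with the same input coincide after $\ell+1$ steps. Place the $2\ell+3$ states at equal spacing in $[-1,1]$. Then $F$ is the response of a model in $\cC(1,\,8(\ell+1),\,1-1/\ell)$, so the infimum in \eqref{eq:main} is zero.

A record can be simulated from parity samples. First draw the positions of the zero inputs. Whenever a zero is followed by $\ell$ nonzero inputs, use one sample for those inputs and for the next output. Draw the other signs uniformly, and discard the first $\ell+1$ steps.

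Run the algorithm with $\epsilon=1/(400\ell)$. The event that $u_{\ell+1}=0$ and $u_1,\dots,u_\ell\ne0$ has probability at least $1/(4\ell)$, and on it $F$ is half the parity. If the algorithm succeeds, the conditional mean-square error is at most $1/100$. By Markov's inequality, the sign of the evaluated response then gives the parity of a uniform $v$ with error probability at most $0.16$. Comparing the predictions for $v$ and for $v$ with its $j$th sign reversed decides whether $j\in\mathcal I$ with probability at least $0.68$. Majority votes recover $\mathcal I$.
\end{pf}

\subsection{Dependence on the Number of States}

Let $\nu$ be uniform on $\{1/D,2/D,\dots,1\}$, and consider the shift register $x=(u_1,\dots,u_n)/\sqrt n$. Any assignment of outputs $\pm1$ to its $D^n$ states gives a model in $\cC(n,\,2D\sqrt n,\,1-1/(2n))$. If the signs are independent and uniform, any method that records at most $D^n/2$ outputs has expected error at least $1/2$. An exponent proportional to $n$ is therefore unavoidable in Theorem~\ref{thm:main}, whatever computation is allowed.

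\subsection{The Factor in Order Reduction}

Let $N=k+1$ and $d=N^2$. Take the $A_i$ to be the matrices $\rho\,e_je_l'/\sqrt N$, with $BB'=(1-\rho^2)I$ and $C=e_1'$. Then $\cA(X)=\rho^2(\tr X)I/N$ and $P=I$. In Problem~\ref{prob:one} with $\delta=0$, the matrix $X=(r/N)I$ is feasible and has cost $1/\kappa$.

On the other hand, a matrix $X$ of rank at most $k$ from Lemma~\ref{lem:param}(a) satisfies $|X|\le(k/N)|X|+1-\rho^2$. Every model in $\cS_k$ thus has squared error at least $1-N(1-\rho^2)$. Letting $\rho\to1$ shows that $\kappa$ is exactly the worst ratio between the best error at order $k$ and the convex lower bound.

Some loss is also computationally necessary. Given a graph with clique number $\varpi$, index the features $\psi$ by its vertices and edges, and let
\[
h=\sum_{e=\{i,j\},\ i<j}\psi_i(u_1)\psi_j(u_2)\psi_e(u_3).
\]
This response has a model of polynomial size. The state of a first-order model with coefficient vectors $a$ and $b$ has variance $|b|^2/(1-|a|^2)$, and its inner product with $h$ is $\sum_ea_ia_jb_e$. The Motzkin--Straus theorem \cite{Motzkin65} states that the maximum of $\sum_ep_ip_j$ over probability vectors $p$ is $(1-1/\varpi)/2$. Hence
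\[
\inf_{y\in\cS_1}\|h-y\|^2=\|h\|^2-\max_{|a|<1}\,(1-|a|^2)\sum_ea_i^2a_j^2=\|h\|^2-\frac2{27}\Big(1-\frac1\varpi\Big).
\]
Unless $\mathrm P=\mathrm{NP}$, the factor $\kappa$ in Theorem~\ref{thm:reduce} cannot be replaced by one, even for $k=r=1$.

\subsection{Limitations}

Theorem~\ref{thm:main} matches the error of the best model with $n$ states, but it does not return a model with $n$ states or with the same gain. Contraction holds for all inputs in $\mathcal U$, whereas accuracy is guaranteed only on average under the chosen input law. The polynomial bounds have high degree, and we make no claim about numerical performance. We do not know whether a polynomial-time method can keep \eqref{eq:main} while holding the state dimension and the gain within constant factors of those of the competing class.

\end{document}
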